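# The Exact Price of Submodularity in Binary Detection with Correlated Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how tightly the probability of error can be bounded by a submodular function of the selected sensors. The sensors are finite-valued and conditionally independent given a finite hidden scenario, so they may be correlated given the hypothesis. A bound may be any constant minus a monotone submodular function, chosen separately for each family of sensors. Its accuracy is measured against the expected value of a continuous function of the posterior that vanishes when the hypothesis is known. For binary detection we characterize exactly which accuracies are attainable, and give all the minimal bounds in closed form. For any number of hypotheses with $m$ scenarios each, we construct a submodular bound that is at most $m/2$ times the conditional entropy in bits. Among guarantees that are symmetric functions of the posterior of the hypothesis, this one is optimal at every posterior within the sharp factor $1/\log 2$. We illustrate the results with the detection of illegal fishing when the vessel's position is unknown.**

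## I. Introduction

Sensor selection asks for a few measurements, out of many, from which a hypothesis can be decided with a small probability of error. The error does not have diminishing returns, so a common approach is to bound it in terms of a submodular function and optimize the bound greedily. Hespanha and Garagić [12] did this for binary detection, using a bound that amounts to the conditional entropy.

This approach leaves two questions open. The first is whether a better submodular function would give a much tighter bound. The second is what can be done when the sensors are not conditionally independent given the hypothesis. The application in [12], the detection of illegal, unreported and unregulated (IUU) fishing, already raises the second question, because all the images depend on the same unknown position of the vessel.

We answer both questions for sensors that are conditionally independent given a hidden scenario, which in turn determines the hypothesis. Every joint distribution of finite-valued sensors has such a description, and the number of scenarios measures the dependence. We allow any bound whose negative is monotone and submodular, even one that is tailored to the sensors and has no formula. We ask only that it stay below the expected value of a fixed function of the posterior, which vanishes when the hypothesis is known (see Section II).

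For binary detection we solve this problem exactly. The minimal bounds are sums, over all pairs of opposing scenarios, of rescaled copies of
$$\Gamma(x,y)=\min\{x,y\}\Big(1+\tfrac12\big|\log(x/y)\big|\Big).$$
In terms of the posterior of the hypothesis alone, submodularity forces a Bonferroni correction: the weight of each hypothesis must be multiplied by the number of scenarios of the other (see Section III).

For any number of hypotheses with $m$ scenarios each, we obtain a submodular bound by averaging entropies over random choices of one scenario per hypothesis. Among symmetric guarantees based on the posterior of the hypothesis, its guarantee is optimal within the factor $1/\log2\approx1.44$, whatever the numbers of hypotheses and scenarios. For $m=1$, this identifies Shannon entropy, up to that factor, as the least symmetric guarantee that a submodular bound can meet (see Section IV).

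For two hypotheses with $m$ scenarios each, minimizing our bound turns an optimal error $\epsilon$ into an error of at most $(1+o(1))\frac m2\epsilon\log\frac1\epsilon$. No expected function of the posterior that vanishes at certainty and always has diminishing returns gives a better constant (see Section V). Section VI returns to IUU fishing.

### A. Related Work

Hellman and Raviv [11] bounded the probability of error by half of the conditional entropy in bits. Krause and Guestrin [13] showed that information gain is submodular for conditionally independent sensors. The bound in [12] has both properties and allows unequal costs. Distances such as the Bhattacharyya distance are also used as substitutes for the error [6], and the area under the ROC curve is submodular under conditional independence [3]. If submodularity is not required, there are smooth bounds that are arbitrarily tight [2].

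Chen and Waggoner [5] studied when signals have diminishing returns, including the design of objectives with this property. Shah et al. [15] located the failure of diminishing returns for problems with finitely many actions. Abin and Gohari [1] gave classes of subadditive $f$-informations. None of these works determines the best submodular bound on the error.

Summing over pairs of scenarios that call for different decisions is the idea behind union bounds and the edge-cutting objective of Golovin et al. [10]; see also [4]. Theorem 1 shows that, in our setting, this form is unavoidable. Lower bounds on submodular surrogates for Boolean functions appear in Deshpande et al. [8], and our Lemma 3 and Remark 3 are in that spirit. The proofs also use invariant means [7] and the sibling property of Huffman codes [9].

## II. Problem Formulation

A hidden *scenario* $s$ takes values in a finite set $\mathcal S$, with prior $p(s)>0$. The set $\mathcal S$ is partitioned into $n\geqslant2$ nonempty *classes* $\mathcal S_0,\dots,\mathcal S_{n-1}$ of sizes $m_0,\dots,m_{n-1}$. The hypothesis $\theta$ is the index of the class that contains $s$.

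A *sensor family* is a finite collection $\{y_\ell:\ell\in\mathcal L\}$ of finite-valued random variables that are conditionally independent given $s$. We write $y_X:=\{y_\ell:\ell\in X\}$ for $X\subset\mathcal L$. The setting of [12] is $n=2$ and $m_0=m_1=1$.

A wrong decision costs $C_\theta\in(0,1]$. Define the *weights* $w_s:=C_ip(s)$ for $s\in\mathcal S_i$, and the unnormalized, cost-weighted posterior
$$a_s(y_X):=w_s\prod_{\ell\in X}p(y_\ell\,|\,s),\qquad s\in\mathcal S. \tag{1}$$
For $a\in\mathbb R_{\geqslant0}^{\mathcal S}$, let $\bar a$ be the vector of class totals $\bar a_i:=\sum_{s\in\mathcal S_i}a_s$. We write $|a|$ for the sum of the entries, $\circ$ for the entrywise product, and $e_s$ for the unit vectors. Logarithms are natural, and *homogeneous* means positively homogeneous of degree one. We often use the fact that a concave homogeneous function is superadditive.

A vector is *pure* if its support lies in one class. A *gauge* is a continuous homogeneous function $U:\mathbb R_{\geqslant0}^{\mathcal S}\to\mathbb R$ that vanishes on pure vectors. It defines the set function
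$$J_U(X):=\sum_{y_X}U\big(a(y_X)\big). \tag{2}$$
These set functions are precisely the expected values of continuous functions of the posterior that vanish when $\theta$ is known. The optimal estimator picks the class with the largest total, so its expected cost, which we call the *error*, is
$$J^*(X)=J_R(X),\qquad R(a):=|a|-\max_i\bar a_i. \tag{3}$$

We call $g:2^{\mathcal L}\to\mathbb R$ a *submodular bound* if $g\geqslant J^*$ and $-g$ is monotone and submodular. Thus $g$ is nonincreasing and supermodular, which gives, for all $X,Y,Y'\subset\mathcal L$,
$$g(X)+g(X\cup Y\cup Y')\geqslant g(X\cup Y)+g(X\cup Y'). \tag{4}$$
A gauge $U$ is *attainable* if every sensor family has a submodular bound $g$ with
$$J^*(X)\leqslant g(X)\leqslant J_U(X),\qquad\forall X\subset\mathcal L. \tag{5}$$
Our problem is to determine the attainable gauges. The function $g$ in (5) need not have the form (2), and $-J_U$ need not be submodular.

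One type of sensor will be used throughout. A *flag* with *silence vector* $c\in[0,1]^{\mathcal S}$ stays silent with probability $c_s$ in scenario $s$, and otherwise reports $s$. Every outcome in which some flag speaks gives a pure vector in (1). Hence, if $X$ consists of flags and $c_X$ is the entrywise product of their silence vectors,
$$J_U(X)=U(w\circ c_X). \tag{6}$$

The definitions above make sense for any nonnegative weights, and flags allow us to change the weights.

*Proposition 1:* A gauge that is attainable for the positive weights $w$ is attainable for all weights $w'\in\mathbb R_{\geqslant0}^{\mathcal S}$. □

*Proof of Proposition 1.* Choose $\kappa>0$ with $\kappa w'\leqslant w$. Add to the family a flag, labeled $0$, with silence vector $\kappa w'/w$. For every gauge, $J_U(X\cup\{0\})$ under $w$ equals $\kappa J_U(X)$ under $w'$. If $g$ satisfies (5) for the enlarged family, then $X\mapsto g(X\cup\{0\})/\kappa$ is a submodular bound that satisfies (5) under $w'$. ∎

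*Remark 1 (Noisy sensors):* Attainability does not change if all likelihoods are required to be positive. Every sensor family is a limit of such families, and the corresponding functions $g$ are uniformly bounded. Any limit point of them is a submodular bound that satisfies (5). □

## III. Optimal Bounds for Binary Detection

To state the main result, we define, for $r>0$,
$$\Gamma(x,y):=\min\{x,y\}\Big(1+\tfrac12\Big|\log\frac xy\Big|\Big),\qquad \Gamma_r(x,y):=\frac{\Gamma(x,ry)}{\Gamma(1,r)}, \tag{7}$$
with the value $0$ on the axes. For a matrix $\mathbf r=(r_{kl})$ with positive entries, let
$$\Phi_{\mathbf r}(a):=\sum_{k\in\mathcal S_0}\sum_{l\in\mathcal S_1}\Gamma_{r_{kl}}(a_k,a_l). \tag{8}$$

*Theorem 1 (Binary detection):* Assume that $n=2$.

1) A gauge $U$ is attainable if and only if $U\geqslant\Phi_{\mathbf r}$ for some $\mathbf r$. In that case, (5) holds with $g=J_{\Phi_{\mathbf r}}$ for every sensor family. Moreover, $\Phi_{\mathbf r}\leqslant\Phi_{\mathbf r'}$ only if $\mathbf r=\mathbf r'$.

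2) A gauge of the form $U(a)=u(\bar a_0,\bar a_1)$ is attainable if and only if, for some $r>0$,
$$u(x,y)\geqslant\Gamma_r(m_1x,\,m_0y),\qquad\forall x,y\geqslant0. \tag{9}$$
If $m_0=m_1=m$ and $u$ is symmetric, it is attainable if and only if $u\geqslant m\Gamma$. □

The submodularity of these bounds comes from the next result, in which
$$H(z):=\sum_iz_i\log\frac{|z|}{z_i}$$
is the homogeneous extension of Shannon entropy. The case of $H$ is known [13], and one argument covers both functions.

*Lemma 1:* The functions $\Gamma$ and $H$ are concave and nondecreasing. If $U(a)=\Gamma(a_k,ra_l)$ or $U(a)=H(a_{s_1},\dots,a_{s_d})$, with the scenarios taken from different classes, then $-J_U$ is monotone and submodular for every sensor family. □

*Remark 2:* For $m_0=m_1=1$, Theorem 1 says that $\Gamma$ is the least symmetric attainable gauge. In particular, it lies below both the Bhattacharyya bound $\sqrt{xy}$ and the entropy bound $H(x,y)/(2\log2)$. The latter is the bound of [12] for equal costs and a uniform reference distribution. □

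*Remark 3 (Few sensors):* The factor $m$ already appears with $2\log_2m$ sensors. Take $t$ independent fair bits $\xi_j$, independent of $\theta$, and the $t$ pairs of sensors $\xi_j$ and $\xi_j\oplus\theta$, so that $m=2^t$. A complete pair reveals $\theta$, and a set with no complete pair is useless. If a submodular bound $g$ vanishes wherever $J^*$ does, then (4) gives $g(X)\geqslant g(X\cup\{\ell\})+g(X\cup\{\ell'\})$ for each pair $\{\ell,\ell'\}$. Applying this to the pairs in turn gives $g(\varnothing)\geqslant2^tJ^*(\varnothing)$. □

### A. Proof of Lemma 1

Let $F$ be $\Gamma$ or $H$. It is continuous and homogeneous on the closed orthant, and twice continuously differentiable in the interior. Define
$$Q_v(z):=-\sum_{i,j}v_iv_jz_iz_j\,\partial_{ij}F(z).$$
Differentiation gives
$$Q_v(z)=\tfrac12\min\{z_1,z_2\}(v_1-v_2)^2\ \text{ for }\Gamma,\qquad Q_v(z)=\min_{b\in\mathbb R}\sum_iz_i(v_i-b)^2\ \text{ for }H.$$
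In both cases $Q_v$ is nonnegative and concave in $z$. Nonnegativity shows that $F$ is concave. Being superadditive and nonnegative, $F$ is also nondecreasing.

Fix a sensor $\ell$. Let $\pi_y$ be the vector of likelihoods of its outcome $y$ under the scenarios involved, and discard the outcomes with $\pi_y=0$. Write $\pi_y=\mu_y(\mathbf 1+q_y)$, where $\mu_y$ is the mean of the entries of $\pi_y$. Then $\sum_y\mu_y=1$ and $\sum_y\mu_yq_y=0$.

For $z>0$, apply Taylor's formula to $t\mapsto F((\mathbf 1+tq_y)\circ z)$, reaching $t=1$ by monotone convergence. The linear terms cancel on averaging over $y$, and we obtain
$$\Delta(z):=F(z)-\sum_yF(\pi_y\circ z)=\sum_y\mu_y\int_0^1(1-t)\,Q_{v_{y,t}}\big((\mathbf 1+tq_y)\circ z\big)\,dt, \tag{10}$$
where the entrywise ratio $v_{y,t}:=q_y/(\mathbf 1+tq_y)$ does not depend on $z$. So $\Delta$ is nonnegative and concave, and by continuity this holds on the closed orthant. It is also homogeneous, and hence superadditive.

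Let $z(y_X)$ be the argument of $F$ in $U(a(y_X))$. For $X\subset Y\subset\mathcal L\setminus\{\ell\}$,
$$J_U(X)-J_U(X\cup\{\ell\})=\sum_{y_X}\Delta\big(z(y_X)\big),\qquad z(y_X)=\sum_{y_{Y\setminus X}}z(y_Y).$$
The decrease due to $\ell$ is therefore nonnegative, and at least as large at $X$ as at $Y$. ∎

### B. Proof of Theorem 1

The necessity part rests on three lemmas. The first extracts a single function $G$ of the posterior from the unrelated bounds of different sensor families. This function will satisfy
$$G(a)+G(c\circ c'\circ a)\geqslant G(c\circ a)+G(c'\circ a),\qquad\forall c,c'\in[0,1]^{\mathcal S}, \tag{11}$$
for all $a$ in its domain. A *relabeling* is a permutation of $\mathcal S$ that maps each class onto a class.

*Lemma 2:* Let $n\geqslant2$.

1) Suppose that $w=\mathbf 1$, that $V$ is continuous on $[0,1]^{\mathcal S}$, and that every family of flags has a submodular bound with $g(X)\leqslant V(c_X)$. Then some function $G_0$ on $[0,1]^{\mathcal S}$ satisfies (11) and $R\leqslant G_0\leqslant V$.

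2) If $U$ is attainable, then some homogeneous function $G$ on $\mathbb R_{\geqslant0}^{\mathcal S}$ satisfies (11) and $R\leqslant G\leqslant U$.

These functions can be chosen invariant under all the relabelings that preserve $V$ and $U$, respectively. □

*Proof of Lemma 2.* Fix an integer $N$. For each $s$, take $N^2$ flags of *type* $s$, whose silence vector is $e^{-1/N}$ at $s$ and $1$ elsewhere. Let $g_N$ be the bound for this family. For $a\in[0,1]^{\mathcal S}$, let $X(a)$ be the random set that omits each flag of type $s$ independently with probability $a_s^{1/N}$. Define
$$G_N(a):=\mathrm E\big[g_N(X(a))\big].$$
The union of independent sets $X(a)$ and $X(c)$ has the distribution of $X(c\circ a)$. Taking expectations in (4) thus shows that $G_N$ satisfies (11).

Let $N_s$ count the flags of type $s$ in $X(a)$. If $a_s>0$, then $N_s/N$ has mean $N(1-a_s^{1/N})\to\log(1/a_s)$ and variance at most $1-a_s^{1/N}\to0$. If $a_s=0$, then $N_s/N=N$. Hence $c_{X(a)}\to a$ in probability, and the outer terms of
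$$\mathrm E\big[R(c_{X(a)})\big]\leqslant G_N(a)\leqslant\mathrm E\big[V(c_{X(a)})\big]$$
tend to $R(a)$ and $V(a)$. The $G_N$ are uniformly bounded, so by Tychonoff's theorem they have a pointwise cluster point $G_0$. This proves part 1.

For part 2, Proposition 1 and (6) allow us to apply part 1 with $V=U$. Every abelian semigroup has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded functions [7]. Let $\mathrm{LIM}$ be such a mean on $([0,\infty),+)$. By invariance, it also applies to bounded functions that are defined only for large $t$. Set
$$G(a):=\mathop{\mathrm{LIM}}_t\ e^tG_0(e^{-t}a).$$
The function being averaged lies between $R(a)$ and $U(a)$. Linearity and positivity preserve these bounds and (11), and translation invariance makes $G$ homogeneous.

Finally, relabelings preserve $R$ and (11), so we can average over those that preserve the upper bound. ∎

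*Lemma 3:* Let $P,P'$ be disjoint nonempty finite sets, and let $\phi$ be supermodular on the subsets of $P\cup P'$. If $\phi(P)=0$ and $\phi(\{l\})=0$ for all $l\in P'$, then
$$\phi(P\cup P')\geqslant\sum_{k\in P}\sum_{l\in P'}\phi(\{k,l\}).$$
□

*Proof of Lemma 3.* If $\phi(T)=0$, then $\phi(T\cup W\cup W')\geqslant\phi(T\cup W)+\phi(T\cup W')$ for pairwise disjoint $T,W,W'$. Taking $T=P$ gives $\phi(P\cup P')\geqslant\sum_l\phi(P\cup\{l\})$. Taking $T=\{l\}$ gives $\phi(P\cup\{l\})\geqslant\sum_k\phi(\{k,l\})$. ∎

Suppose that $G$ satisfies (11) and vanishes on pure vectors. Choosing indicator vectors for $c,c'$ shows that $T\mapsto G(\mathbf 1_T\circ a)$ is supermodular. Lemma 3 then gives, for every class $\mathcal S_i$,
$$G(a)\geqslant\sum_{k\in\mathcal S_i}\sum_{l\notin\mathcal S_i}G_{kl}(a_k,a_l),\qquad G_{kl}(x,y):=G(xe_k+ye_l). \tag{12}$$
The last lemma bounds the terms of this sum.

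*Lemma 4:* Let $F:\mathbb R^2_{\geqslant0}\to\mathbb R$ be homogeneous and satisfy (11). Suppose that $F(x,y)\geqslant\min\{x,y\}$, and that $F$ lies below a continuous function that vanishes on the axes. Then $F\geqslant\Gamma_r$ for some $r>0$, and one can take $r=1$ if $F$ is symmetric. Moreover, $F(1,e^t)+F(e^t,1)\geqslant2+t$ for $t\geqslant0$. □

*Proof of Lemma 4.* Since $F(1,1)\geqslant1$, it suffices to prove the lower bounds for $F/F(1,1)$. Define
$$h(t):=\frac{F(1,e^t)}{F(1,1)},\qquad \tilde h(t):=\frac{F(e^t,1)}{F(1,1)}=e^th(-t).$$
Both functions are midpoint convex, by (11) with $c=c'$. They are locally bounded and therefore convex. Both equal $1$ at $0$ and tend to $0$ at $-\infty$, so their subgradients at $0$ are positive.

Let $\mu$ be a subgradient of $h$ at $0$. The one-sided derivatives satisfy $\tilde h'_\pm(0)=1-h'_\mp(0)$, so $1-\mu$ is a subgradient of $\tilde h$ at $0$. This gives $h(t)+\tilde h(t)\geqslant2+t$. If $F$ is symmetric, then $h=\tilde h$ and we can take $\mu=1/2$. In general we may assume that $0<\mu\leqslant1/2$, because exchanging the arguments turns $\Gamma_r$ into $\Gamma_{1/r}$.

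Set $\sigma:=1/\mu-2\geqslant0$ and $r:=e^\sigma$, so that $\Gamma(1,r)=1/(2\mu)$. For $t\geqslant-\sigma$,
$$h(t)\geqslant1+\mu t=\Gamma_r(1,e^t).$$
In particular $h(-\sigma)\geqslant2\mu$, while $h'_-(-\sigma)\leqslant\mu$ by convexity. Consequently
$$\tilde h(\sigma)\geqslant2\mu r,\qquad \tilde h'_+(\sigma)=r\big(h(-\sigma)-h'_-(-\sigma)\big)\geqslant\mu r.$$
The convexity of $\tilde h$ now gives, for $t\geqslant\sigma$,
$$\tilde h(t)\geqslant\mu r(2+t-\sigma)=\Gamma_r(e^t,1).$$
The two estimates cover every ray in the open quadrant, and $\Gamma_r$ vanishes on the axes. ∎

*Proof of Theorem 1.* The function $\Gamma_r$ is nondecreasing and homogeneous with $\Gamma_r(1,1)=1$, so $\Gamma_r(x,y)\geqslant\min\{x,y\}$. The minimum is subadditive in each argument, so for any two classes
$$\sum_{k\in\mathcal S_i}\sum_{l\in\mathcal S_j}\min\{a_k,a_l\}\geqslant\min\{\bar a_i,\bar a_j\}. \tag{13}$$
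Thus $\Phi_{\mathbf r}\geqslant R$. By Lemma 1, $J_{\Phi_{\mathbf r}}$ is a submodular bound, and every gauge $U\geqslant\Phi_{\mathbf r}$ is attainable.

Conversely, let $U$ be attainable and take $G$ from Lemma 2. For $k\in\mathcal S_0$ and $l\in\mathcal S_1$, Lemma 4 gives $G_{kl}\geqslant\Gamma_{r_{kl}}$ for some $r_{kl}>0$. By (12), $U\geqslant G\geqslant\Phi_{\mathbf r}$.

Next, suppose that $\Phi_{\mathbf r}\leqslant\Phi_{\mathbf r'}$. Restricting to two scenarios gives $\Gamma_{r_{kl}}\leqslant\Gamma_{r'_{kl}}$, with equality at $(1,1)$, so the gradients agree there. The derivative $\partial_y\Gamma_r(1,1)$ equals $1/(2+\log r)$ for $r\geqslant1$ and $1-1/(2-\log r)$ for $r\leqslant1$. It is strictly decreasing in $r$, and hence $r_{kl}=r'_{kl}$.

For part 2, superadditivity gives
$$\sum_{k,l}\Gamma_r(a_k,a_l)\leqslant\Gamma_r(m_1\bar a_0,\,m_0\bar a_1), \tag{14}$$
so (9) is sufficient. For necessity, take $G$ invariant under permutations within each class. All the $G_{kl}$ then coincide, and one value of $r$ serves for all of them. Evaluating (12) at $a_k=x/m_0$ and $a_l=y/m_1$ gives
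$$u(x,y)\geqslant m_0m_1\Gamma_r(x/m_0,\,y/m_1)=\Gamma_r(m_1x,\,m_0y).$$
In the symmetric case, $G$ can also be taken invariant under exchanging the classes. Then $G_{kl}$ is symmetric and we can take $r=1$. ∎

## IV. Multiple Hypotheses

Consider now $n\geqslant2$ classes with $m$ scenarios each. A *transversal* $\tau=(\tau_0,\dots,\tau_{n-1})$ picks one scenario from each class. Write $a_\tau:=(a_{\tau_0},\dots,a_{\tau_{n-1}})$ and define, for a uniformly random transversal,
$$\Psi(a):=\frac{m^2}{2\log2}\,\mathrm E_\tau\big[H(a_\tau)\big]. \tag{15}$$
For $m=1$ this is the entropy bound, and for $n=2$ it is a sum over pairs as in (8).

*Theorem 2 (Multiple hypotheses):* Assume that each of the $n\geqslant2$ classes has $m$ scenarios.

1) For every sensor family, $J_\Psi$ is a submodular bound. Moreover, $\Psi(a)\leqslant\frac m{2\log2}H(\bar a)$, so the gauge $\frac m{2\log2}H(\bar a)$ is attainable.

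2) If $u$ is symmetric and $U(a)=u(\bar a)$ is an attainable gauge, then for every probability vector $p\in\mathbb R^n$,
$$u(p)\geqslant\frac m2\,\max\Big\{H(p),\ \frac{H(p)}{\log2}-1\Big\}. \tag{16}$$

3) For every $n$ and $m$, no smaller multiple of $H(\bar a)$ than the one in part 1 is attainable, and the constant in the inequality $u\geqslant\frac m2H$ cannot be increased. □

*Remark 4:* With unit costs, part 1 gives $J^*(X)\leqslant J_\Psi(X)\leqslant\frac m2H_2(\theta\,|\,y_X)$, where $H_2$ is the conditional entropy in bits. By part 2, no other symmetric function of the posterior of $\theta$ improves this guarantee, at any posterior, by more than the factor $1/\log2$. The largest possible factor of improvement tends to $1$ as the entropy grows. □

### A. Proof of Theorem 2

We bound $u(p)$ in two ways. Inequality (12) is effective when one hypothesis has a large probability, and the next lemma handles the remaining case.

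Run Huffman's algorithm on the positive entries of $p$, assuming that there are at least two. At step $t=1,\dots,T$ it merges the two lightest sets of hypotheses, $I_t$ and $I'_t$, with probabilities $\alpha_t\leqslant\beta_t$. By construction [9],
$$\alpha_1\leqslant\beta_1\leqslant\alpha_2\leqslant\dots\leqslant\alpha_T\leqslant\beta_T,\qquad\alpha_T+\beta_T=1. \tag{17}$$

*Lemma 5:* If $U(a)=u(\bar a)$ is attainable, then $u(p)\geqslant m\sum_t\alpha_t$. □

*Proof of Lemma 5.* By Proposition 1 we may take $w_s=p_i/m$ for $s\in\mathcal S_i$. Number the scenarios in each class from $1$ to $m$. For each $t$, include the following sensors.

- The sensor $d_t$ reports whether $\theta$ is in $I_t$, in $I'_t$, or in neither.
- The sensor $z_t$ reports $\theta$ if $\theta\notin I_t\cup I'_t$. Otherwise it reports a pair $(i,j)\in I_t\times I'_t$. One entry is $\theta$, and the other is drawn from $p$ conditioned on the opposite set.
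- For $k=1,\dots,m$, one flag speaks exactly when the scenario has number $k$ and $\theta\in I_t$. Call this set of flags $P_t$, and define $P'_t$ in the same way for $I'_t$.

Let $g$ satisfy (5) for the whole family, and let $D_t:=\{d_{t'}:t'>t\}$. Together, $d_t$ and $z_t$ determine $\theta$, so $g$ vanishes on every set that contains both. Hence (4) gives
$$g(D_t)-g(D_{t-1})\geqslant g(D_t\cup\{z_t\}). \tag{18}$$

For $W\subset P_t\cup P'_t$, let $\phi(W)$ be the value of $g$ on $D_t\cup\{z_t\}\cup((P_t\cup P'_t)\setminus W)$. This function is supermodular. It vanishes when $W\subset P_t$ or $W\subset P'_t$, because $z_t$ and all the flags of one side determine $\theta$.

Now let $W$ contain one flag from each side. The sensors in $D_t$ are constant on $I_t\cup I'_t$. The outcome in which $z_t=(i,j)$ and all selected flags are silent leaves two scenarios, with weights $p_ip_j/(m\beta_t)$ and $p_ip_j/(m\alpha_t)$. Since $g\geqslant J^*$,
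$$\phi(W)\geqslant\sum_{i\in I_t}\sum_{j\in I'_t}\frac{p_ip_j}{m\beta_t}=\frac{\alpha_t}m.$$
By Lemma 3, the right-hand side of (18) is at least $m\alpha_t$. Summing over $t$ and using $g(D_0)\geqslant0$ gives $u(p)\geqslant g(\varnothing)\geqslant m\sum_t\alpha_t$. ∎

*Proof of Theorem 2.* For part 1, Lemma 1 shows that $-J_\Psi$ is monotone and submodular. Since $\mathrm E[a_\tau]=\bar a/m$, Jensen's inequality gives the upper bound on $\Psi$. It remains to show that $\Psi\geqslant R$. For every nonnegative vector $z$ and every index $i$,
$$\frac{H(z)}{2\log2}\geqslant|z|-\max_jz_j\geqslant\sum_{j\ne i}\min\{z_i,z_j\}.$$
The first inequality is that of Hellman and Raviv [11]. For the second, bound the term of a largest entry, if it occurs in the sum, by $z_i$, and bound every other term by $z_j$. Apply this to $z=a_\tau$, where $i$ maximizes $\bar a_i$. Averaging over $\tau$ and using (13) gives $\Psi(a)\geqslant\sum_{j\neq i}\bar a_j=R(a)$.

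For part 2, we may assume that $p$ has at least two positive entries. Take $G$ from Lemma 2, invariant under all relabelings. For $k,l$ in different classes, $G_{kl}$ is symmetric, so $G_{kl}\geqslant\Gamma$ by Lemma 4. Let $p_*=p_i$ be the largest entry of $p$. Evaluating (12) with each $p_j$ spread evenly over its class gives
$$u(p)\geqslant m\sum_{j\ne i}\Gamma(p_*,p_j)=\frac m2\Big(H(p)+2(1-p_*)+\log p_*\Big). \tag{19}$$
The function $2(1-x)+\log x$ is concave, zero at $1$, and positive at $0.21$. Thus $u(p)\geqslant\frac m2H(p)$ whenever $p_*\geqslant0.21$.

The sum $\sum_t(\alpha_t+\beta_t)$ is the mean length of the Huffman code, so it is at least $H(p)/\log2$. By (17), $\sum_t(\beta_t-\alpha_t)\leqslant\beta_T$. Lemma 5 therefore gives
$$u(p)\geqslant\frac m2\Big(\frac{H(p)}{\log2}-\beta_T\Big), \tag{20}$$
which implies the second bound in (16).

If $p_*<0.21$, then $\beta_T\geqslant1/2$ is the result of an earlier merge. By (17), $\beta_T\leqslant2\alpha_T$, that is, $\beta_T\leqslant2/3$. Also $H(p)\geqslant\log(1/p_*)>1.56$, so
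$$\Big(\frac1{\log2}-1\Big)H(p)>0.44\times1.56>\frac23.$$
Hence (20) gives $u(p)\geqslant\frac m2H(p)$ in this case too.

For part 3, (19) gives $u(\frac12,\frac12,0,\dots,0)\geqslant m/2$, which rules out any smaller multiple of $H(\bar a)$. Next, sum $\Gamma(a_k,a_l)$ over all unordered pairs of scenarios in different classes. By Lemma 1 and (13), this gauge defines a submodular bound. By (14), it is at most $u(\bar a)$ for $u(p):=m\sum_{i<j}\Gamma(p_i,p_j)$. This symmetric $u$ is therefore attainable, and $u(p)/H(p)\to m/2$ for $p=(1-\epsilon,\epsilon,0,\dots,0)$ as $\epsilon\to0$. ∎

## V. Guarantees for Sensor Selection

We now compare submodular bounds directly with the error. We also show that their looseness affects which sensors are selected. Let $\Phi$ denote (8) with all $r_{kl}=1$.

*Theorem 3:* Assume that $n=2$ and $m_0=m_1=m$.

1) For every sensor family and every $X$,
$$J^*(X)\leqslant J_\Phi(X)\leqslant mJ^*(X)\Big(1+\frac12\log\frac1{J^*(X)}\Big), \tag{21}$$
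where the right-hand side is $0$ if $J^*(X)=0$.

2) Let $\lambda:[0,1]\to[0,\infty)$ satisfy $\lambda(0)=0$. If every sensor family has a submodular bound with $g(X)\leqslant\lambda(J^*(X))$ for all $X$, then
$$\limsup_{\epsilon\downarrow0}\frac{\lambda(\epsilon)}{\epsilon\log(1/\epsilon)}\geqslant\frac m2.$$

3) Let $U$ be a gauge such that $-J_U$ is monotone and submodular for every sensor family, and let $0<\rho<m/2$. For every sufficiently small $\epsilon>0$ there are two sensors with
$$J^*(\{1\})=\epsilon,\qquad J^*(\{2\})=\rho\epsilon\log(1/\epsilon),\qquad J_U(\{2\})\leqslant J_U(\{1\}).$$
□

*Remark 5 (Greedy selection):* Let $\epsilon$ be the least error achievable with $K$ sensors. By (21), minimizing $J_\Phi$ over sets of $K$ sensors gives an error of at most $m\epsilon(1+\frac12\log\frac1\epsilon)$. By part 3, no gauge with diminishing returns improves the leading constant, even for $K=1$.

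For a monotone submodular $f$ with $f(\varnothing)=0$, $K'$ greedy steps achieve at least $(1-e^{-K'/K})\max_{|X|\leqslant K}f(X)$ [14]. Take $f=J_\Phi(\varnothing)-J_\Phi$ and note that $J_\Phi(\varnothing)\leqslant m/2$. With exact evaluations of $J_\Phi$, the greedy set $X_{K'}$ then satisfies
$$J^*(X_{K'})\leqslant m\epsilon\Big(1+\frac12\log\frac1\epsilon\Big)+\frac m2e^{-K'/K}.$$
□

### A. Proof of Theorem 3

By (14), $\Phi(a)\leqslant m\Gamma(R(a),\max_i\bar a_i)$. Sum over $y_X$, and use superadditivity, monotonicity and $|w|\leqslant1$. This gives $J_\Phi(X)\leqslant m\Gamma(J^*(X),1)$, which together with Theorem 1 proves part 1.

For part 2, suppose that $\lambda(\epsilon)\leqslant\rho\epsilon\log(1/\epsilon)$ on $(0,\epsilon_0]$, where $\epsilon_0<1$. We must show that $\rho\geqslant m/2$. Use the construction of Proposition 1 with $w'=\mathbf 1$ and $\kappa\leqslant\epsilon_0/m$. It shows that part 1 of Lemma 2 applies with $V=\rho R\log(1/(\kappa R))$, which is continuous and vanishes on pure vectors. Let $G_0$ be the resulting function, invariant under all relabelings.

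Fix $k\in\mathcal S_0$ and $l\in\mathcal S_1$, and set $F(x,y):=G_0(e^{-x}e_k+e^{-y}e_l)$ for $x,y\geqslant0$. This function is symmetric and does not depend on $k,l$. Apply (12) to the vector that equals $e^{-x}$ on $\mathcal S_0$ and $e^{-y}$ on $\mathcal S_1$. With $t=\max\{x,y\}$ and $b:=\log(1/(m\kappa))>0$, we obtain
$$e^{-t}\leqslant F(x,y)\leqslant\frac\rho m e^{-t}(t+b). \tag{22}$$

Let $\eta>0$, and let $t$ be a positive integer multiple of $\eta$. Then
$$F(t,t)-F(t+\eta,t+\eta)\leqslant2\big(F(t,t)-F(t+\eta,t)\big)\leqslant\frac{2\eta}tF(0,t)\leqslant\frac{2\rho\eta}m e^{-t}\Big(1+\frac bt\Big).$$
The first inequality follows from (11) and symmetry. The second holds because the sequence $j\mapsto F(j\eta,t)$ is nonnegative and, by (11), convex. The third follows from (22).

Sum over $t=t_0,t_0+\eta,\dots$. By (22), the left-hand sides add up to $F(t_0,t_0)\geqslant e^{-t_0}$, so
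$$1\leqslant\frac{2\rho}m\Big(1+\frac b{t_0}\Big)\frac\eta{1-e^{-\eta}}.$$
Letting $t_0\to\infty$ and then $\eta\to0$ gives $\rho\geqslant m/2$.

For part 3, (4), (6) and homogeneity show that $U$ satisfies (11). The monotonicity of $J_U$ shows in the same way that $U$ is nondecreasing, and hence nonnegative. Let $\kappa:=\min_sw_s$. Let $\nu$ be the minimum of $U(e_k+e_l)$ over $k\in\mathcal S_0$ and $l\in\mathcal S_1$, and put $\epsilon':=\rho\epsilon\log(1/\epsilon)$.

Sensor $2$ is the flag with $w\circ c=\epsilon'(e_k+e_l)$ for a minimizing pair. It has error $\epsilon'$, and $J_U(\{2\})=\nu\epsilon'$. Sensor $1$ is a flag for which $w\circ c$ equals $\epsilon/m$ on one class and $\kappa$ on the other. For small $\epsilon$, both choices of class give error $\epsilon$.

If $\nu=0$, either choice works. Otherwise, (12) and the last claim of Lemma 4 apply to $U/\nu$. They show that, for at least one of the two choices,
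$$J_U(\{1\})\geqslant\nu m\epsilon\Big(1+\frac12\log\frac{m\kappa}\epsilon\Big),$$
which exceeds $\nu\epsilon'$ for small $\epsilon$. ∎

## VI. Detection of IUU Fishing

In the model of [12], $\theta=1$ indicates that a vessel is fishing illegally. Each sensor examines one region, and the measurements are taken to be conditionally independent given $\theta$. A simple example shows what changes when the vessel's position is treated as a hidden scenario.

Suppose that a lawful vessel is on its declared route, so $m_0=1$. An unlawful vessel is in one of $m_1=m\geqslant2$ equally likely fishing grounds. Sensor $\ell$ is an error-free image of ground $\ell$. With $p_i:=\mathrm P(\theta=i)$, the conditional entropy of $\theta$ given $y_X$ is
$$H\big(p_0,\ p_1(1-|X|/m)\big),$$
which is strictly concave in $|X|$. The criterion of [12] is a constant minus this entropy. Under the true joint distribution it therefore has strictly *increasing* returns.

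In the same example,
$$J^*(X)=\min\big\{\bar w_0,\ \bar w_1(1-|X|/m)\big\},\qquad J_\Phi(X)=(m-|X|)\,\Gamma(\bar w_0,\bar w_1/m).$$
When $\bar w_1=m\bar w_0$, the error stays at $\bar w_0$ until the last image is acquired, whereas $J_\Phi(X)=(m-|X|)\bar w_0$. This gap is unavoidable. Every submodular bound with $g(\mathcal L)=0$ satisfies
$$g(X)\geqslant\sum_{\ell\notin X}g(\mathcal L\setminus\{\ell\})\geqslant(m-|X|)\bar w_0=J_\Phi(X).$$

For noisy sensors whose errors are independent given the vessel's position and activity, $J_\Phi$ remains a submodular bound. Each of its terms is the expected value of a bounded function in a model with two scenarios, so it can be estimated by Monte Carlo sampling, as the criterion in [12] is. With one lawful and $m$ unlawful scenarios, (9) shows that the best guarantees in terms of the posterior of $\theta$ are those for independent sensors, with the cost of a false alarm multiplied by $m$.

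## VII. Conclusions

We characterized the accuracy that submodular bounds can attain in binary detection with finitely many hidden scenarios, when accuracy is measured by an expected function of the posterior that vanishes once the hypothesis is known. For any number of hypotheses with $m$ scenarios each, the best symmetric guarantee is $m/2$ times the conditional entropy in bits, up to the factor $1/\log2$. These are limits on submodular bounds, and they do not imply that sensor selection is computationally hard. For three or more hypotheses, the exact minimal bounds and the case of classes of unequal sizes remain open.
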